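# How Many Priority-Map Updates Does Similarity-Based Visual Search Need? Algorithms and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $n$ candidates in a scene can be covered by $c$ sets of diameter at most $d_0$, and that some target is farther than $d_0$ from every distractor. The FLNN algorithm of Avraham and Lindenbaum then finds a target within $c$ queries, updating its priority map up to $c-1$ times. We determine how far the number of updates can be reduced.

In our model, an update is one synchronous exchange among all candidates. It may perform any computation on their states and pairwise distances, but unqueried candidates carry no identifiers. The feature dimension is unrestricted.

For static algorithms, which complete their $t$ updates before querying, the optimal worst-case expected number of queries is
$$\Theta\Big(c+\frac{c}{t+1}\,(n/c)^{1/(t+1)}\Big)\ \text{ if } t\le c-2,\qquad \Theta(c)\ \text{ if } t\ge c-1,$$
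with absolute constants. Dynamic algorithms, which interleave queries and updates, gain at most a subpolynomial factor. In particular, saving even one of FLNN's updates makes the cost grow polynomially with $n$.

## Contents

1. Introduction
2. Related Work
3. Framework
4. Analysis of Search with Few Updates
5. Static Search Algorithm
6. Discussion

## 1. Introduction

A visual search system has two stages. A cheap parallel stage assigns priorities to the candidates, and an expensive recognizer examines them one at a time. Avraham and Lindenbaum [AL03] bounded the work of the second stage when the only guide is the similarity between candidates. They showed that the worst-case number of queries is the size $c$ of a metric cover of the scene, regardless of the number of candidates.

They considered two algorithms. FNN computes a single saliency map, ranking candidates by the distance to their nearest neighbor. It can fail badly when two targets resemble each other. FLNN repeatedly queries the candidate farthest from all rejected ones. It meets the cover bound, but needs a new priority map for every query.

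Could a better saliency measure, or a few rounds of interaction between candidates, replace this long chain of updates? We answer this question for algorithms that see the scene through pairwise distances and treat unqueried candidates anonymously. The results concern worst-case scenes of unrestricted dimension.

- **The $c-1$ updates of FLNN are necessary for a cost independent of $n$.** For fixed $c$ and $t\le c-2$ updates, the optimal cost is $n^{1/(t+1)+o(1)}$. This holds for static and dynamic algorithms alike.
- **For static algorithms we find the whole trade-off**, up to absolute constants and for all $n,c,t$. The upper bound requires neither $c$ nor $d_0$. Its main component is a short divisive normalization rule.
- **The number of updates needed for a cost of $\beta c$**, where $\beta$ is a sufficiently large constant, is
$$(1+o(1))\min\Big\{c-1,\ \frac{\log(n/c)}{\log\log(n/c)}\Big\}\qquad\text{as } n/c\to\infty .$$

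Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the main theorem and proves the lower bounds. Section 5 describes the algorithms.

## 2. Related Work

Avraham and Lindenbaum [AL03, AL04] introduced the cover bound and proved that it is tight in the number of queries. They treat the computation of priorities as free. FLNN follows the farthest-first order of Gonzalez [Gon85].

Saliency maps go back to Koch and Ullman [KU85]. Harel, Koch and Perona [HKP06] compute them by iteration on a dissimilarity graph. Tsotsos, Kotseruba and Wloka [TKW19] count the layers of saliency algorithms when assessing their biological plausibility.

Our static updates are rounds of color refinement, which bounds the power of message-passing networks [MRF+19, XHLJ19]. Sato, Yamada and Kashima [SYK19] give limits for such networks on dominating set in graphs of bounded degree. Kuhn, Moscibroda and Wattenhofer [KMW16] prove trade-offs between locality and approximation. Kapralov et al. [KMNT20] construct graphs with equal iterated degree statistics and very different matching sizes.

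The idea of hiding structure by equalizing degrees across levels of geometrically growing size comes from this line of work. Those bounds do not apply here. Our scenes must be covered by as few as $t+2$ cliques, and our algorithms see all states and may mark the candidates they query. To withstand marking we use even and odd subsets, as in the gadgets of Cai, Fürer and Immerman [CFI92].

Rozhoň [Roz20] proves an $O(\min\{k,\log\gamma/\log\log\gamma\})$ round bound for $k$-means$\|$, where $\gamma$ is a ratio of clustering costs. This is the closest result in form. The accompanying lower bounds concern that particular sampling algorithm. A similar balance of additive and multiplicative progress appears in distributed vertex cover [BCS17].

Guigues [Gui20] studies the iteration that divides each vertex weight by the weight of its neighborhood, as a heuristic for independent sets. We add a gain and a stopping rule, and prove a covering guarantee after any prescribed number of steps.

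## 3. Framework

### 3.1. The context: a search with an isolated target

A scene is a list $X$ of $n$ candidates, described by points in a metric space with distance $d$. Each candidate is a target or a distractor, and a query to the recognition oracle reveals which.

Let $N_r(x)=\{y\in X: d(x,y)\le r\}$. Let $c_r(X)$ be the least number of sets of diameter at most $r$ that cover $X$. Logarithms are to base 2.

**Definition 3.1** For $1\le c\le n$, an *$(n,c)$-task* is a labelled scene of $n$ candidates, together with a margin $d_0$, such that $c_{d_0}(X)\le c$ and some ball $N_{d_0}(x^*)$, $x^*\in X$, contains only targets.

These are the hypotheses of the cover bound in [AL03].

### 3.2. Updates of the priority map

Every candidate holds a state, and a central controller chooses the queries. We let the states retain everything that an update could compute.

**Definition 3.2** An algorithm of *depth $t$* runs in rounds $0,\dots,t$. All candidates start in the same state $s_0$.

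In round $j$ the controller sees the list $(s_j(x))_{x\in X}$ and makes any number of queries, one at a time. It has unlimited memory and computing power, and may use randomness.

If $j<t$, the round ends with the update
$$s_{j+1}(x)=\Big(s_j(x),\ \tau_j(x),\ \{\!\{(d(x,y),s_j(y),\tau_j(y)):y\in X\}\!\}\Big).$$
Double braces denote a multiset. The *tag* $\tau_j(y)$ is $i$ if $y$ is the $i$-th distinct candidate queried so far, and is $0$ if $y$ has not been queried.

The search stops at the first target. Round $t$ continues until one is found.

### 3.3. Static and dynamic algorithms

An algorithm is *static* if it makes no query before round $t$. A general algorithm is called *dynamic*.

FNN is static of depth 1. So is every score computed from a candidate's distances to the others, such as a kernel density or a $k$-th neighbor distance. A $t$-layer message-passing network whose only inputs are the distances is static of depth $t$.

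FLNN and the linear estimation algorithm of [AL03] are dynamic, and use one update for each recomputation of their map. On an $(n,c)$-task, FLNN needs depth at most $c-1$.

### 3.4. Measures of performance

The cost of a search is the number of queries up to and including the first target. Let $S(n,c,t)$ be the best worst-case expected cost of a static algorithm of depth $t$ on $(n,c)$-tasks, when it is told $c$ and $d_0$. Define $D(n,c,t)$ in the same way for dynamic algorithms. Clearly $D\le S$.

## 4. Analysis of Search with Few Updates

### 4.1. A measure of difficulty combining cover size and depth

Put
$$R=(n/c)^{1/(t+1)},\qquad \Phi=\begin{cases}c+\dfrac{cR}{t+1}, & t\le c-2,\\[2mm] c, & t\ge c-1.\end{cases}$$

**Theorem 4.1** *For all $1\le c\le n$ and $t\ge0$:*

1. *$S(n,c,t)\ge\Phi/34$.*
2. *$D(n,c,t)\ge c/2$. If $t\le c-2$, then also*
$$D(n,c,t)\ \ge\ \frac{cR}{256(t+1)}\;2^{-3\sqrt{\log R}} .$$
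3. *$S(n,c,t)\le c+4cR/(t+1)$. Moreover, one static algorithm of depth $t$, told neither $c$ nor $d_0$, has expected cost at most $150\,\Phi$ on every $(n,c)$-task.*

*The lower bounds hold already for scenes in Euclidean $\mathbb R^n$, and for scenes in $[0,1]^n$ with the $L_\infty$ metric.*

Parts 1 and 2 are proved in this section, and part 3 in Section 5.

**Corollary 4.2**

*(a) Fix $c$ and $t$, and let $n\to\infty$. Both $S$ and $D$ are $n^{1/(t+1)+o(1)}$ if $t\le c-2$. Both are bounded if $t\ge c-1$.*

*(b) Fix $\beta\ge150$ and let $N=n/c\to\infty$. The least depth at which expected cost $\beta c$ can be guaranteed is $(1+o(1))\min\{c-1,\log N/\log\log N\}$, for both static and dynamic algorithms.*

**Proof:** Part (a) is immediate. For (b), part 3 gives cost at most $\beta c$ when $t\ge c-1$ or $(t+1)^{t+1}\ge N$.

Conversely, suppose that $t\le c-2$ and $D\le\beta c$. Part 2 gives
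$$\log R-3\sqrt{\log R}\le\log\big(256\beta(t+1)\big).$$
If $t+1\le(1-\delta)\log N/\log\log N$ for a fixed $\delta\in(0,1)$, then $\log R\ge\log\log N/(1-\delta)$. The right side is at most $\log\log N+O(1)$, a contradiction for large $N$. ∎

### 4.2. Scenes from graphs

Given a graph on $n$ vertices, place adjacent vertices at distance $d_0$, and all other pairs at one larger distance. This can be done in both spaces named in the theorem.

- In $[0,1]^n$ with the $L_\infty$ metric, use the distances $1/2$ and $1$, and map $v$ to $(d(v,u))_u$.
- In Euclidean space, use vectors with Gram matrix $I+A/n$, where $A$ is the adjacency matrix. This matrix is positive definite, and the squared distances are $2-2/n$ and $2$.

The sets of diameter at most $d_0$ are the cliques, and $N_{d_0}(v)$ is the closed neighborhood $N(v)$. Given the multiset of all pairs $(s_j,\tau_j)$ in the scene, the state $s_{j+1}(v)$ is determined by the pair of $v$ and the multiset of pairs on $N(v)$.

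Each lower bound uses a random task, with the candidates listed in uniformly random order. By averaging, it is enough to consider deterministic algorithms. We may assume that they never repeat a query.

**Claim 4.3** *$D(n,c,t)\ge(c+1)/2$. For $c\ge2$, $D(n,c,0)\ge(n+1)/2$.*

**Proof:** For the first bound take $c$ disjoint cliques, as in [AL03], and let a uniformly chosen clique be the set of targets. Each query tests only one clique.

For the second, take a clique of $n-1$ distractors and one isolated target. Without an update, the controller has no information about the position of the target. ∎

This proves parts 1 and 2 when $t=0$ or $t\ge c-1$. From now on assume $1\le t\le c-2$, and put
$$g=\Big\lfloor\frac{c-1}{t+1}\Big\rfloor\ \ge\ \frac{c}{2(t+1)}.$$

### 4.3. A family of hard scenes

We build a reference graph $G$ from levels of decreasing size, arranged so that each update can expose only one more level. We then hide the isolated target by changing edges in the last level.

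There are two integer parameters, $K\ge2$ and $M\ge1$. The static bound needs only $M=1$.

Write $[M]=\{1,\dots,M\}$. A *pattern* is a subset $P\subseteq[M]$. It is *even* or *odd* according to the parity of $M-|P|$, and *proper* if $P\ne[M]$. Let $\varepsilon(P)=1$ for odd patterns and $\varepsilon(P)=-1$ for even ones.

Call a function $f$ on patterns *partial* if $f(P)$ depends only on $P\cap H$, for some $H\subsetneq[M]$. Toggling an element outside $H$ pairs the even patterns with the odd ones. Hence a partial $f$ satisfies
$$f([M])=\sum_{P\text{ proper}}\varepsilon(P)f(P).\tag{1}$$

#### 4.3.1 Vertices

The graph has $g$ identical *blocks*, with no edges between them. We describe one block.

A block has $K$ *columns* and $t$ *levels* $L_0,\dots,L_{t-1}$. Put $A_j=L_j\cup\dots\cup L_{t-1}$. Let $A_{j,a}$ be the part of $A_j$ in column $a$. Its size $m_j$ will not depend on $a$.

Each vertex $v$ has a pattern $\pi(v)$. Some vertices also have a *key*, which names a column of their block.

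**The last level.** Column $a$ of $L_{t-1}$ consists of:

- a group $Y_a$, with one vertex of each even pattern, all with key $a$;
- for every column $b$ of the block, a group $Z_{a,b}$, with one vertex of each odd pattern, all with key $b$.

Let $y_a$ be the vertex of $Y_a$ with pattern $[M]$. Put $Y=\bigcup_aY_a$ and $Z=\bigcup_{a,b}Z_{a,b}$.

**The other levels.** For $j=t-2,\dots,0$, column $a$ of $L_j$ contains the following vertices of each proper pattern $P$:

- $m_{j+1}$ *keyed* vertices with key $b$ and *subkey* $h$, for every column $b$ of the block and every $h\in[M]$;
- $(M+1)m_{j+1}$ *reserve* vertices, which have no key.

Thus $m_{t-1}=(K+1)2^{M-1}\le4^MK$, and
$$m_j/m_{j+1}=1+(2^M-1)(KM+M+1)\le4^MK.$$
A block therefore has at most $(4^MK)^{t+1}$ vertices. We will always choose
$$4^MK\le R,\tag{2}$$
so that the $g$ blocks have at most $n$ vertices in total.

For $v\in A_j$, define $\pi^j(v)=\pi(v)$ if $v\in L_j$, and $\pi^j(v)=[M]$ otherwise.

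#### 4.3.2 Edges

A block has three kinds of edges.

**(E1)** Each of the sets $L_0,\dots,L_{t-2},Y,Z$ is a clique.

**(E2)** For $j\le t-2$, a vertex $v\in A_{j+1,b}$ is joined to all vertices of $L_j$ with key $b$ and subkey in $\pi^{j+1}(v)$.

**(E3)** Proceed through $j=t-2,\dots,0$. At step $j$, the edges inside $A_{j+1}$ are already fixed. For each $v\in L_{j+1}$, in column $b$ say, and each column $a$, put
$$\Delta=|N(v)\cap A_{j+1,a}|-|N(y_b)\cap A_{j+1,a}|.$$
For every proper pattern $P$, join $v$ to exactly
$$(M-|\pi(v)|)\,m_{j+1}-\varepsilon(P)\,\Delta\tag{3}$$
reserve vertices of pattern $P$ in column $a$ of $L_j$, chosen arbitrarily.

Step (E3) is always possible. If $v=y_b$, the number (3) is zero. Otherwise $\pi(v)$ is proper and $|\Delta|\le m_{j+1}$, so (3) lies between $0$ and $(M+1)m_{j+1}$. In particular, no $y_b$ has a reserve neighbor.

Finally, add vertices without keys until there are $n$ in total. They belong to no block. Join them to each other and to $L_0$ of the first block, or to its clique $Z$ if $t=1$. This completes $G$.

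**Claim 4.4** *Let $j\le t-2$, let $a,b$ be columns of one block, and let $f$ be partial. Then*
$$F(v)=\sum_{u\in N(v)\cap A_{j,a}}f(\pi^j(u))$$
*is constant on $A_{j+1,b}$.*

**Proof:** We use downward induction on $j$, comparing $v$ with $y_b$.

Suppose first that $v\notin L_{j+1}$. Then $j\le t-3$, and $v$ has the same neighbors in $L_j$ as $y_b$. By the claim for $j+1$ with $f\equiv1$, the two vertices have equally many neighbors in $A_{j+1,a}$. All of these neighbors have $\pi^j=[M]$, so $F(v)=F(y_b)$.

Now let $v\in L_{j+1}$. By (E2) and (3), for each proper $P$, the number of neighbors of pattern $P$ in column $a$ of $L_j$ is $Mm_{j+1}-\varepsilon(P)\Delta$ for $v$. It is $Mm_{j+1}$ for $y_b$. By (1),
$$F(v)-F(y_b)=\Delta f([M])-\Delta\sum_{P\text{ proper}}\varepsilon(P)f(P)=0.\qquad∎$$

#### 4.3.3 Hiding the target

Choose one of the $gK$ columns, say $b$. Obtain $G^b$ from $G$ by making the following change for every other column $a$ of the same block:

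- delete all edges between $Y_b$ and $Y_a$, and between $Z_{b,b}$ and $Z_{a,b}$;
- insert all edges between $Y_b$ and $Z_{a,b}$, and between $Z_{b,b}$ and $Y_a$.

The targets are the vertices with key $b$. In $G^b$, every member of $N(y_b)$ has key $b$, so $y_b$ serves as $x^*$.

Each unchanged block is covered by $t+1$ cliques. In the changed block, replace $Y$ and $Z$ by the three cliques
$$Y\setminus Y_b,\qquad Z\setminus\bigcup_{a\ne b}Z_{a,b},\qquad Y_b\cup\bigcup_{a\ne b}Z_{a,b}.$$
The added vertices fit into an existing clique. The cover thus has size at most $g(t+1)+1\le c$, and $G^b$ is an $(n,c)$-task.

### 4.4. What the updates reveal

A *history* is a sequence of queried vertices, together with the round of each query. A graph and a history determine all tags and states. The states $s_j$ depend only on the queries made before round $j$.

Fix a block. For each of its columns $a$, put $H_{0,a}=\emptyset$. For $j\le t-2$, let $H_{j+1,a}$ be the set of subkeys of the vertices of $L_j$ with key $a$ that are queried in round $j$.

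**Definition 4.1** A history is *clean* for the block if:

(i) for $j\le t-2$, no query of round $j$ lies in $A_{j+1}$ or in the reserve of $L_j$, and no query of round $t-1$ lies in $Y$;

(ii) every $H_{j,a}$ is a proper subset of $[M]$.

For $j\le t-1$, a *$j$-class* is a set
$$\{v\in A_{j,a}:\pi^j(v)\cap H_{j,a}=T\},\qquad T\subseteq H_{j,a}.$$

**Claim 4.5** *If a history is clean for a block, then in $G$ the state $s_j$ is constant on each $j$-class of that block, for every $j\le t-1$.*

**Proof:** This is clear for $j=0$. Assume it for some $j\le t-2$, and let $v,v'\in A_{j+1,b}$ belong to one $(j+1)$-class. Both have $\pi^j=[M]$, so $s_j(v)=s_j(v')$. By (i), neither is queried by the end of round $j$.

It remains to compare the multisets of pairs $(s_j,\tau_j)$ on their neighborhoods. Both neighborhoods lie inside the block.

In the levels $L_i$ with $i<j$, the two vertices have the same neighbors, namely the vertices with key $b$.

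By (i), every tagged vertex of $A_j$ is a keyed vertex of $L_j$ queried in round $j$. It is adjacent to $v$ exactly when its key is $b$ and its subkey lies in $\pi^{j+1}(v)\cap H_{j+1,b}$. This set is the same for $v'$. So $v$ and $v'$ have the same tagged neighbors in $A_j$.

By (ii), the indicator of the condition $P\cap H_{j,a}=T$ is a partial function of $P$. Claim 4.4 then shows that $v$ and $v'$ have equally many neighbors in each $j$-class. Subtracting the tagged ones, they have equally many untagged neighbors in each $j$-class. Since $s_j$ is constant on these classes, the multisets agree. ∎

**Claim 4.6** *Suppose that a history is clean for the block of $b$, and that no vertex with key $b$ is queried before round $t$. Then every vertex has the same states $s_0,\dots,s_t$ in $G^b$ as in $G$.*

**Proof:** Suppose that the states $s_j$ agree, where $j\le t-1$. No vertex of the groups $Y_a$ and $Z_{a,b}$ in this block is tagged by the end of round $j$.

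By Claim 4.5, on column $a$ of the last level, $s_j$ is a partial function of the pattern. It is even constant there if $j<t-1$. Pairing even and odd patterns shows that $Y_a$ and $Z_{a,b}$ carry the same multiset of states, for every $a$ including $a=b$.

In passing from $G$ to $G^b$, a neighborhood changes only by exchanging a whole group $Y_a$ for the group $Z_{a,b}$, or the reverse. Hence the states $s_{j+1}$ agree. ∎

### 4.5. Bounds on static algorithms

Take $M=1$ and choose $b$ uniformly at random. The history of a static algorithm is always clean. By Claim 4.6, its sequence of queries does not depend on $b$ until it finds a target. Each query tests at most one of the $gK$ keys, so the expected cost is at least $(gK+1)/2$.

If $R\ge8$, choose $K=\lfloor R/4\rfloor\ge R/8$. Then (2) holds, and
$$S\ge\frac{cR}{32(t+1)}.$$
If $R<8$, this inequality already follows from $S\ge c/2$. Together the two bounds give $S\ge\Phi/34$, which is part 1 of Theorem 4.1. ∎

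### 4.6. Bounds on dynamic algorithms

A dynamic algorithm may try to make the history unclean. We show that doing so takes many queries.

**Claim 4.7** *If $M\ge2$ and (2) holds, then $D(n,c,t)\ge gK^{1-1/M}/16$.*

**Proof:** Put $\kappa=K^{1-1/M}/2$, so that $\kappa\le K/2$. Consider the *reference run* of the algorithm on $G$, listed in random order, with every answer negative. If the algorithm is undefined on some view, extend it arbitrarily. We examine its first $q$ queries, for $q\le g\kappa/4$.

*Step 1: a query is uniform within its class.* Condition on a history that is clean for a block $B$, and on the next query being made in round $j\le t-1$. Let $u,u'$ be unqueried members of one $j$-class of $B$. By Claim 4.5 they have the same $s_j$, and therefore the same earlier states.

Exchanging their positions in the list changes nothing that the controller has seen. It preserves the history and the position queried next. So the next query is equally likely to be $u$ or $u'$.

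*Step 2: the risk of one query.* Suppose in addition that fewer than $\kappa$ queries have been made in $B$.

For $j\le t-2$, consider a $j$-class given by $a$ and $T$. Let $\nu$ be the number of proper patterns $P$ with $P\cap H_{j,a}=T$. Then $\nu\ge1$, since $P=T$ qualifies. Writing $m=m_{j+1}$, the class contains:

- $\nu m$ vertices of $L_j$ for each pair of key and subkey;
- $\nu(M+1)m$ reserve vertices of $L_j$;
- at most $m$ vertices of $A_{j+1}$.

At least $\nu KMm/2$ of its vertices are unqueried.

For $j=t-1$, a class has $K$ times as many vertices in $Z$ as in $Y$, and at least half of those in $Z$ are unqueried.

Step 1 now gives two bounds, also conditionally on the next query falling in $B$:

(α) The query violates (i) with probability at most $2(M+2)/(KM)\le4/K$.

(β) For $j\le t-2$, it is a vertex of $L_j$ with a prescribed key and subkey with probability at most $2/(KM)\le1/K$.

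*Step 3: the risk for one block.* Let $Q_B$ be the number of the first $q$ queries that fall in $B$. Call a query *early* if it is among the first $\lfloor\kappa\rfloor$ queries in $B$ and the preceding history is clean for $B$.

If the history becomes unclean for $B$ within $q$ queries, then at least one of the following events occurs.

- $Q_B>\kappa$. This has probability at most $\mathbb E Q_B/\kappa$.
- An early query violates (i). By (α), this has probability at most $4\,\mathbb EQ_B/K\le2\,\mathbb EQ_B/\kappa$.
- For some $j\le t-2$ and some key, early queries of round $j$ hit all $M$ subkeys of that key in $L_j$.

For the third event, condition on the history up to the first of these hits. This fixes $j$, the key and one subkey. There are at most $\kappa^{M-1}$ ways to assign distinct later query numbers within $B$ to the other subkeys. By (β), applied successively, each assignment is realized by early queries with probability at most $K^{-(M-1)}$.

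Summing over the possible first hits bounds the probability of the third event by
$$\mathbb EQ_B\,(\kappa/K)^{M-1}\le\mathbb EQ_B/(4\kappa).$$
In total, the history is unclean for $B$ with probability at most $13\,\mathbb EQ_B/(4\kappa)$.

*Step 4: the hidden column.* Choose $b$ uniformly, independently of the reference run. Since $\sum_BQ_B\le q$, the history is unclean for the block of $b$ with probability at most $13q/(4g\kappa)$. It contains a vertex with key $b$ with probability at most $q/(gK)\le q/(2g\kappa)$.

If neither event occurs, Claim 4.6 applies to every prefix of the history. The run on $G^b$ then makes the same first $q$ queries, and all of them fail. Therefore
$$\Pr[\text{cost}>q]\ge1-\frac{4q}{g\kappa}.$$
Summing over $q\ge0$ gives an expected cost of at least $g\kappa/8$. ∎

To finish, put $\ell=\log R$. If $R\,2^{-3\sqrt\ell}<8$, part 2 follows from Claim 4.3. Otherwise take
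$$M=\lceil\sqrt\ell\,\rceil\ge2,\qquad K=\lfloor R/4^M\rfloor.$$
Then (2) holds. Since $R/4^M\ge R\,2^{-2\sqrt\ell}/4\ge2$, we have $K\ge2$ and $K\ge R\,2^{-2\sqrt\ell}/8$. Also $K^{1/M}\le2^{\sqrt\ell}$. Claim 4.7 gives
$$D\ \ge\ \frac{c}{2(t+1)}\cdot\frac{R\,2^{-3\sqrt\ell}}{128},$$
which is part 2 of Theorem 4.1. ∎

### 4.7. Illustration: three covering sets and one update

Take $t=M=g=1$. The reference scene consists of a group of $K^2$ similar objects and a separate group of $K$ similar objects.

The change of Section 4.3.3 detaches one object from the small group and makes it similar to $K-1$ members of the large group. The other changed pairs restore every object's number of near neighbors. Each object therefore has exactly the same multiset of distances as before.

For $K=100$, every static algorithm of depth 1 needs more than 50 queries on average. FLNN needs at most three.

## 5. Static Search Algorithm

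For $t=0$, uniform sampling has expected cost at most $n$, and cost 1 when $c=1$. This proves part 3 in that case, so assume $t\ge1$.

A *map* is a function $W:X\to[0,\infty)$. Write $W(U)=\sum_{x\in U}W(x)$, and call $W(X)$ the *mass* of the map.

A map is *$r$-sufficient* if $W(N_r(x))\ge1$ for all $x$, that is, if it is a fractional dominating set at radius $r$. When $r\le d_0$, a candidate drawn with probability proportional to such a map is a target with probability at least $1/W(X)$.

A map or a set *has depth $j$* if its value or membership at $x$ is determined by $s_j(x)$. If a map $w$ has depth $j$, then the sums $w(N_r(x))$ can be read from $s_{j+1}(x)$.

### 5.1. A simple algorithm for a known margin

**Accumulated normalization.** Given a radius $r$ and a gain $\lambda>0$:

- Start with $w_0(x)=(\lambda t)^{-t}$ for all $x$.
- For $j=0,\dots,t-1$, compute $z_j(x)=w_j(N_r(x))$ and set
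$$w_{j+1}(x)=\begin{cases}\lambda\,w_j(x)/z_j(x) & \text{if } z_0(x)+\dots+z_j(x)<1,\\ 0&\text{otherwise.}\end{cases}$$
- Output $W=w_0+\dots+w_t$.

In the first case we call $x$ *active* at step $j+1$. An active candidate was active at all earlier steps, so $z_j(x)\ge w_j(x)>0$ and the division is defined.

**Claim 5.1** *The output is an $r$-sufficient map of depth $t$. Its mass is at most $n(\lambda t)^{-t}+(1+\lambda)c_r(X)$.*

**Proof:** Each step uses one update. If $x$ is not active at step $t$, then $W(N_r(x))\ge\sum_{j<t}z_j(x)\ge1$. If it is active, the inequality of arithmetic and geometric means gives $\prod_{j<t}z_j(x)<t^{-t}$. Then
$$w_t(x)=\frac{(\lambda t)^{-t}\lambda^t}{\prod_{j<t}z_j(x)}>1.$$
So $W$ is $r$-sufficient.

Let $C$ have diameter at most $r$. Every $x\in C$ has $z_j(x)\ge w_j(C)$, and hence $w_{j+1}(C)\le\lambda$. If $J\ge1$ is the last step at which some $x\in C$ is active, then
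$$\sum_{j<J}w_j(C)\le\sum_{j<J}z_j(x)<1.$$
Thus $\sum_{j\ge1}w_j(C)\le1+\lambda$, which also holds if there is no such step. Sum over a minimum cover and add the mass of $w_0$. ∎

Choose $\lambda=2R/(t+1)$. Since $2^{t+1}\ge(t+1)(1+1/t)^t$ for all $t\ge1$, we have $n(\lambda t)^{-t}\le c\lambda$. Whenever $c_r(X)\le c$, the mass is therefore at most
$$c+\frac{4cR}{t+1}.\tag{4}$$
Sampling from this map with $r=d_0$ proves the first statement of part 3.

### 5.2. Removing the dependence on $n$ at depth $c-1$

A static algorithm cannot single out one candidate, as FLNN does. It can, however, run a version of FLNN on sets.

For a nonempty set $U$, let $\operatorname{med}(x,U)$ be the least $r$ such that $|N_r(x)\cap U|\ge|U|/2$. Put $U_0=X$. For $1\le j\le t$, let $U_j$ be the set of all candidates that maximize $\min_{i<j}\operatorname{med}(x,U_i)$. The set $U_j$ has depth $j$.

For an integer $k\ge1$, define
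$$V_k=\sum_{j<\min\{k,\,t+1\}}\frac{2}{|U_j|}\,\mathbf 1_{U_j}.$$
This map has mass at most $2k$.

**Claim 5.2** *Suppose that $c_r(X)\le c\le t+1$. Then either $V_k$ is $r$-sufficient for all $k\ge c$, or there is an $r$-sufficient map of depth $t-1$ and mass at most $5c$.*

**Proof:** Partition $X$ into exactly $c$ nonempty parts of diameter at most $r$. Say that $x$ is *reached* at stage $j$ if $\operatorname{med}(x,U_j)\le r$.

If every candidate is reached at one of the stages $0,\dots,c-1$, the first alternative holds. Assume otherwise. Then, for $j\le c-1$, no member of $U_j$ was reached before stage $j$.

Call stage $j$ *decisive* if some part contains at least half of $U_j$. All members of that part are reached at stage $j$, so the part is disjoint from $U_{j+1},\dots,U_{c-1}$.

If stages $0,\dots,c-2$ were all decisive, then $U_{c-1}$ would lie in the one remaining part, and every candidate would be reached. So there is a first stage $j\le c-2$ that is not decisive. At that stage, at least two parts each contain at least a $1/(2c)$ fraction of $U_j$.

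Spread mass 2 uniformly over each of $U_0,\dots,U_{j-1}$, and mass $2c$ uniformly over $U_j$. The resulting map $W$ has depth $j$ and mass at most $4c$. It gives weight at least 1 to at least $j+2$ parts.

Now repeat the following step while the set $U=\{x:W(N_r(x))<1\}$ is nonempty. This set meets only parts of weight less than 1. Raise $W$ uniformly on $U$ until another part reaches weight 1.

There are at most $c-j-2$ such steps, and each increases the depth by at most one. Together they add mass at most $c$, since they never raise a part above weight 1. The final map is $r$-sufficient, has mass at most $5c$, and has depth at most $c-2\le t-1$. ∎

The second map was constructed using a partition that the controller does not know. This causes no difficulty. From $s_t$ the controller can find an $r$-sufficient map of depth $t-1$ with minimum mass by linear programming. The program has one variable for each value of $s_{t-1}$, and the coefficients of the constraint at $x$ are recorded in $s_t(x)$.

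### 5.3. The algorithm without prior knowledge

After the $t$ updates, the controller prepares a list of pairs $(r,W)$. For every distance $r$ occurring in the scene, including 0, it lists:

- the outputs of accumulated normalization with $\lambda=2(n/c')^{1/(t+1)}/(t+1)$, for $c'=1,\dots,n$;
- an $r$-sufficient map of depth $t-1$ with minimum mass.

Every listed map is sufficient for its own radius. The search then follows the usual doubling scheme. In phases $k=1,2,4,\dots$:

- Among the listed pairs of mass at most $k$, if there are any, choose one with the smallest radius. Query $k$ independent draws from its map.
- Query $2k$ independent draws from $V_k$.

**Claim 5.3** *On every $(n,c)$-task, the expected cost of this algorithm is at most $150\,\Phi$.*

**Proof:** Let $r$ be the largest occurring distance that does not exceed $d_0$. Then $c_r(X)\le c$.

If $t\le c-2$, the list contains a pair of radius $r$ and mass at most $4\Phi$, by (4). If $t\ge c-1$, Claim 5.2 shows that either it contains such a pair of mass at most $5\Phi$, or $V_k$ is $r$-sufficient for all $k\ge c$.

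Hence a phase with $k\ge5\Phi$ makes either $k$ draws that each succeed with probability at least $1/k$, or $2k$ draws that each succeed with probability at least $1/(2k)$. It fails with probability at most $1/e$.

Let $k^*<10\Phi$ be the first such phase. Phase $k$ costs at most $3k$, so the expected cost is at most
$$3k^*+3k^*\sum_{i\ge0}(2/e)^i\le15k^*\le150\,\Phi.\qquad∎$$

This completes the proof of Theorem 4.1.

## 6. Discussion

The cover size was introduced as a measure of recognition effort. In the model studied here, it also gives the exact depth of similarity processing, $c-1$, at which that effort stops depending on the number of candidates. At equal depth, feedback from the recognizer does not improve the exponent of the cost of finding the first target.

Three assumptions delimit the lower bounds.

1. **One isolated target.** As in the cover bound, only one target is required to be far from all distractors. If every target is, and $d_0$ is known, one update suffices. The map $1/|N_{d_0}(x)|$ then has mass at most $c$ and gives the targets total weight at least 1.
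2. **Anonymity.** If every candidate had a distinct tag from the start, one update would pass the entire distance matrix to the controller. It could then simulate FLNN internally, and depth would no longer measure sequential work.
3. **Unrestricted dimension.** The hard scenes use exact ties between distances, and their dimension grows with $n$. The trade-off in a fixed dimension remains open.

For dynamic algorithms, the upper and lower bounds differ by a factor of $O(2^{3\sqrt{\log R}})$. We do not know whether $D$ and $S$ always agree up to a constant factor.
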